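# The Curse of Dimensionality in the Scheduling of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker attends to one of $n$ independent Markov tasks in each period. Her flow payoff is a fixed smooth function of the outputs of all tasks, with positive marginal products. Index policies are known to be optimal when this aggregator is a sum or a product, and Eliaz, Fershtman and Frug asked whether the other generalized means are also tractable. We show that for every rational exponent other than 0 and 1, finding the optimal task is EXPTIME-hard, so no deterministic polynomial-time algorithm exists. For each large fixed $n$, every deterministic algorithm needs time $N^{\Omega(n)}$ on infinitely many inputs, where $N$ is the input length. This matches dynamic programming up to a constant factor in the exponent, and it holds for every efficiently computable aggregator in an open and dense class. Neither bound rests on an unproved conjecture. For $n\ge3$, we also show that sums and products are the only aggregators for which an index policy is always optimal. The hard instances have discount factors near one and small payoff differences.

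## 1 Introduction

The head of a laboratory can spend today with only one of her research groups, but the laboratory is judged on the work of all of them. How she should divide her time depends on how their contributions combine. If a strong group fully makes up for a weak one, she cares about a sum. If a weak group scales down what the others achieve, she cares about a product. Most organizations are described by neither formula exactly.

Eliaz, Fershtman and Frug (2021, 2024), henceforth EFF, model this situation. A decision-maker (DM) attends to one task per period, only that task changes state, and every task contributes to her payoff. For sums and products, EFF show that she can score each task separately and choose the best score. They stress that such an index policy escapes the curse of dimensionality. The 2021 paper ends by observing that its two cases are the arithmetic and geometric means, and by suggesting that the whole family of generalized means might have a tractable solution.

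A counterexample to the index property would not settle this question. There could still be a rule with several indices per task, or with indices corrected by a common price, or an efficient method of some other kind. We exclude all efficient deterministic methods at once.

*Generalized means.* Fix any rational exponent other than those of the arithmetic and geometric means. Finding the optimal task is then EXPTIME-hard, even when all outputs lie between $1/2$ and $2$. Since P $\ne$ EXPTIME is a theorem, the problem cannot be solved in polynomial time.

*General aggregators.* Call a smooth aggregator *entangled* if, at some point, the DM's risk aversion toward each output varies with each other output. This property is generic. For every efficiently computable entangled aggregator of a large fixed number $n$ of outputs, the worst-case running time of any deterministic algorithm has an exponent proportional to $n$. Dynamic programming on the joint state space is therefore optimal up to a constant factor in the exponent.

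*Index policies.* With at least three tasks and a smooth aggregator with positive marginal products, an index policy is optimal in every problem if and only if the aggregator is a sum or a product.

These results have a common source. An unattended task matters to the DM in two ways. It produces passive output, which is valued at its marginal product. It also holds a payoff that she has not yet collected, whose delay is valued at the interest rate. Under a sum or a product, making the attended task riskier, at a given expected payoff, does not change the expected marginal product of the others. Under an entangled aggregator it does. The riskiness of the attended task then acts as a price signal, to which the DM responds by leaving the other tasks in suitable states. We show that this signal can carry arbitrary pairwise messages between tasks, and that such messages suffice to run a computer.

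The lower bounds concern the worst case. They use a very patient DM and small payoff differences. They do not exclude good approximations, or exact solutions for special dynamics.

Section 2 discusses earlier work. Section 3 presents the model, states the theorems in Subsection 3.1, and applies them in Subsection 3.2. Section 4 introduces the auxiliary model behind the proofs. Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Related literature

The index theorem for the classic bandit problem is due to Gittins and Jones (1974). Nash (1980) extended it to rewards that are multiplied by factors depending on the idle arms. Denardo, Park and Rothblum (2007) and Denardo, Feinberg and Rothblum (2013) treat linear and exponential utility together and give efficient algorithms. The positive halves of our theorems come from these papers and from EFF.

Several papers mark the boundaries of index theory. Rothkopf and Smith (1984) show that priority rules for deterministic sequencing require linear or exponential delay costs. This is the closest precedent for our Theorem 3. Berry and Fristedt (1985) examine the role of geometric discounting, and Banks and Sundaram (1994) that of switching costs. Olszewski and Weber (2015) study search when the payoff depends on all prizes found. Such results concern particular forms of solution and do not exclude other efficient methods.

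The closest complexity results are those of Papadimitriou and Tsitsiklis (1999). They prove that restless bandits are PSPACE-hard, which implies intractability if P $\ne$ PSPACE. They also prove that controlling closed queueing networks is EXPTIME-complete. Littman (1997) proves EXPTIME-completeness for probabilistic planning. More recently, Witter and Hellerstein (2024) prove PSPACE-hardness for cost minimization in restless bandits, and Raman, Shi and Fang (2024) study restless bandits with nonseparable rewards. In these models, either idle components move or the transitions of different components are linked. Our tasks are independent and frozen when idle, and they interact only through one increasing function that is fixed in advance. We know of no earlier unconditional lower bound of this kind for such a model.

Our proofs borrow several ideas. Entanglement is a failure of utility independence in the sense of Keeney and Raiffa (1976). The menus in Proposition 1 are quadratic scoring rules (Brier, 1950; Savage, 1971), and the accounting in its proof resembles EFF's Proposition 1. Viewing a decision problem as a game against nature follows Papadimitriou (1985). We obtain a usable payoff gap from the interactive proofs of Goldwasser, Kalai and Rothblum (2015). Adachi, Iwata and Kasai (1984) used the time hierarchy theorem in a similar way to obtain polynomial lower bounds for pebble games.

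## 3 Attention scheduling with a general aggregator

There are $n\ge3$ tasks. Outputs lie in a nondegenerate compact interval $Y$ with rational endpoints. An *aggregator* is a function $W$ that is three times continuously differentiable on a neighborhood of $Y^n$ and has strictly positive first partial derivatives on $Y^n$. Subscripts on $W$ denote partial derivatives.

Task $i$ has a finite state space $X_i$, a transition matrix $P_i$, and active and passive outputs $u_i,v_i:X_i\to Y$. If the DM attends to $i$ at the profile $x=(x_1,\dots,x_n)$, she receives
$$U(x,i)=W\big(u_i(x_i),v_{-i}(x_{-i})\big),$$
and $x_i$ alone moves, according to $P_i$. She maximizes $E\sum_{t\ge0}\delta^tU(x_t,i_t)$, where $\delta\in(0,1)$.

Write $V(x)$ for the optimal value, $V(x,i)$ for the value of attending to $i$ and then continuing optimally, and $V^i(x)$ for the value of attending to $i$ forever. EFF also let the DM remain idle. Our hard instances contain a one-state task with $u=v$, so that option would change nothing.

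An *index policy* assigns a number to each state of each task and chooses the task with the highest current number, breaking ties in a fixed order of the tasks. We allow these numbers to depend on the entire problem. A policy is *optimal* if it attains $V$ from every profile.

An aggregator is a *sum* if $W=\sum_j\psi_j(y_j)$. It is a *product* if $W=w_0\pm\prod_j\psi_j(y_j)$ for a constant $w_0$ and positive functions $\psi_j$.

The computational problem $\mathrm{Schedule}(W)$ is as follows. The input lists the tasks, $\delta$, a profile $x$ and a tolerance $\eta>0$, with all numbers rational and written in binary. The output must be a task $i$ such that
$$V(x,i)\ge V(x)-\eta .$$
Lower bounds for this problem also apply to finding an exactly optimal task.

We write $N$ for the input length. Algorithms are deterministic multitape Turing machines. We call $W$ *efficiently computable* if its value at a rational point can be found to $b$ digits in time polynomial in $b$ and the length of the point.

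There are at most $N^n$ profiles. After evaluating each payoff to within $\eta(1-\delta)/2$, one can solve the Bellman equation by linear programming in time $N^{O(n)}$. We ask when it is possible to do substantially better.

### 3.1 The limits of tractability

The ratio $-W_{ii}/W_i$ is the DM's absolute risk aversion toward output $i$.

**Definition 1.** An aggregator is *entangled* if there is an interior point of $Y^n$ at which
$$\frac{\partial}{\partial y_j}\left(\frac{W_{ii}}{W_i}\right)\neq0\qquad\text{for all } i\ne j.$$

Sums and products are not entangled, since for them $W_{ii}/W_i$ depends only on $y_i$. Following Leontief (1947), call $W$ *separable* if $W_i/W_j$ does not depend on $y_k$ whenever $i,j,k$ are distinct. Every aggregator of the form $f(\sum_j\psi_j(y_j))$ is separable. This includes all generalized means, with arbitrary positive weights.

**Lemma 1.** *A separable aggregator is a sum, a product, or entangled.*

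Our main result is that entanglement brings back the full curse of dimensionality.

**Theorem 1.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. If $n\ge n_0$ and $W$ is an efficiently computable entangled aggregator of $n$ outputs, then no algorithm solves $\mathrm{Schedule}(W)$ in time $O(N^{c_0n})$.*

For a sum or a product, an optimal policy can be found with a number of arithmetic operations that is cubic in the total number of states, whatever the value of $n$. By Lemma 1 and Theorem 1, there is no intermediate case among efficiently computable separable aggregators with $n\ge n_0$. The constant $c_0$ does not depend on how close $W$ is to a sum or a product.

We turn to EFF's question. Let $Y=[1/2,2]$ and
$$W^\rho(y)=\Big(\frac1n\sum_j y_j^\rho\Big)^{1/\rho},\qquad W^0(y)=\prod_jy_j^{1/n}.$$

**Theorem 2.** *Fix a rational $\rho$, and consider $\mathrm{Schedule}(W^\rho)$ with $n$ part of the input. If $\rho\in\{0,1\}$, it is solvable in polynomial time. Otherwise:*

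1. *It is EXPTIME-hard and solvable in exponential time. In particular, it has no polynomial-time algorithm.*
2. *For each fixed $n\ge n_0$, it cannot be solved in time $O(N^{c_0n})$.*
3. *It remains PSPACE-hard when $1/(1-\delta)$ and $1/\eta$ are bounded by a polynomial in $N$.*

By part 3, an algorithm that is polynomial in $N$, $1/(1-\delta)$ and $1/\eta$ together would imply P $=$ PSPACE.

The same construction gives a converse to EFF's two index theorems. It requires no separability, symmetry or computability.

**Theorem 3.** *Let $W$ be an aggregator of $n\ge3$ outputs. An optimal index policy exists for every collection of finite tasks and every discount factor if and only if $W$ is a sum or a product.*

The lower bounds are proved in three steps. An entangled aggregator can simulate arbitrary pairwise spillovers between tasks (Proposition 1). Pairwise spillovers can enforce the rules of a game against nature (Proposition 2). Finally, a game with a short description can check a very long computation. In the resulting problem, remaining idle is optimal exactly when that computation does not accept.

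### 3.2 Applications

#### 3.2.1 A risk-averse manager

Suppose that outputs are positive and that the DM applies a smooth utility function $f$, with $f'>0$, to either of EFF's technologies. With substitutes, $W=f(S)$ for $S=\sum_jy_j$, and $W_{ii}/W_i=f''(S)/f'(S)$. With complements, $W=f(\Pi)$ for $\Pi=\prod_jy_j$, and $W_{ii}/W_i=\Pi f''(\Pi)/(y_if'(\Pi))$. Differentiating in $y_j$ gives the following.

**Claim 1.** *With substitutes, $W$ is entangled unless $f$ has constant absolute risk aversion on the range of $S$. With complements, $W$ is entangled unless $f$ has constant relative risk aversion on the range of $\Pi$.*

For example, Theorem 1 applies to a manager with logarithmic utility over the total output of many teams.

#### 3.2.2 Mixing the two polar cases

Let $W=\lambda W^1+(1-\lambda)W^0$ with $\lambda\in(0,1)$. Then
$$\frac{W_{ii}}{W_i}=-\frac{n-1}{ny_i}\cdot\frac{(1-\lambda)W^0}{\lambda y_i+(1-\lambda)W^0},$$
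which has a strictly negative derivative in every $y_j$ with $j\ne i$. Every proper mixture of the two tractable means is therefore entangled.

#### 3.2.3 Generic and symmetric technologies

**Claim 2.** *Entangled aggregators are open and dense in the $C^3$ topology. A symmetric real-analytic aggregator that is not entangled is affine in each of $\psi(y_1),\dots,\psi(y_n)$ separately, for some increasing $\psi$.*

*Proof.* Openness is immediate. For density, fix an interior point $y^*$ and add $\lambda\sum_{i\ne j}(y_i-y_i^*)^2(y_j-y_j^*)$ to $W$. At $y^*$, this adds $2\lambda/W_i$ to each expression in Definition 1. All but finitely many small $\lambda$ therefore give an entangled aggregator.

Now let $W$ be symmetric, analytic and not entangled. The product of the expressions in Definition 1 vanishes identically. By analyticity one of them does, and by symmetry all do. Hence $W_{ii}/W_i=a(y_i)$ for a common function $a$. Choose $\psi$ with $\psi'>0$ and $\psi''/\psi'=a$. Then $W_i/\psi'(y_i)$ does not depend on $y_i$. ∎

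## 4 Attention scheduling with spillovers

A *spillover problem* has $n$ tasks, with disjoint finite state spaces $Z_i$ and transition matrices $Q_i$. Let $m=\sum_i|Z_i|$. Task 1 has a single state $o$ and represents idling. Attending to $i$ at the profile $z$ moves $z_i$ alone and costs
$$C(z,i)=\sum_{j\ne1,i}c(z_i,z_j),$$
where the numbers $c(a,b)\in[0,1]$ are arbitrary.

The discount factor is $\beta\in[1/2,1)$. Let $J(z)$ be the minimum of $(1-\beta)E\sum_t\beta^tC(z_t,i_t)$. Let $J^i(z)$ be the value of this expression when $i$ is attended to forever.

### 4.1 Simulating spillovers

Let $W$ be entangled at $y^*$, which by continuity we may take to be rational. For small $r$, define $\hat y_i(r)$ and $g_{ij}(r)$ by
$$W(\hat y_i(r),y^*_{-i})=W(y^*)+r,\qquad g_{ij}(r)=W_j(\hat y_i(r),y^*_{-i}).$$
Thus $g_{ij}(r)$ is the marginal product of $j$ when $i$ delivers an extra payoff of $r$.

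We have $g_{ij}'=W_{ij}/W_i$, and hence $g_{ij}''=W_i^{-1}\,\partial_j(W_{ii}/W_i)$. For $i\ne j$ this is nonzero at $r=0$. So for a small rational $h\in(0,1]$,
$$\zeta_{ij}\equiv\tfrac12\big[g_{ij}(h)+g_{ij}(-h)\big]-W_j(y^*)\ne0\qquad(i\neq j).$$

Fix an integer $\Lambda$ such that:

- $h\ge1/\Lambda$, and $|\zeta_{ij}|\ge1/\Lambda$ for $i\ne j$;
- $1/\Lambda\le W_j\le\Lambda$ and $|W_{jk}|\le\Lambda$ on $Y^n$, for all $j,k$;
- each $\hat y_i(\pm h)$ is at least $1/\Lambda$ from the endpoints of $Y$.

**Example.** For $W^\rho$ and $y^*=(1,\dots,1)$, we have $g_{ij}(r)=(1+r)^{1-\rho}/n$ when $i\ne j$. This is affine in $r$ exactly when $\rho\in\{0,1\}$. Take the harmonic mean, $\rho=-1$. Suppose that the attended task delivers $\pm h$ with probability $t/2$ each, and $0$ otherwise. Its expected payoff does not depend on $t$. Yet every other task has expected marginal product $(1+th^2)/n$, which reveals $t$.

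The next result says that the gain from optimal scheduling over idling in any spillover problem can be reproduced under $W$, up to scale.

**Proposition 1.** *Let $W$ be entangled. Take a spillover problem with $n$ tasks and an accuracy $\alpha\in(0,1)$. Put $M=\max\{\Lambda,m\}$ and $\gamma=1/(16M^9)$. There is a scheduling problem with aggregator $W$, and a profile $x^z$ for each $z$, such that*
$$\Big|V(x^z)-V^1(x^z)-\gamma\big(J^1(z)-J(z)\big)\Big|\le2\gamma\alpha. \tag{1}$$
*In this problem:*

- *task 1 has one state, and $u_1=v_1$;*
- *there are at most $m(m+3)$ states in total;*
- *all outputs are at least $1/(2M)$ from the endpoints of $Y$;*
- *$1/(1-\delta)$ is bounded by a fixed polynomial in $M$, $1/\alpha$ and $1/(1-\beta)$.*

*If the given data are rational, so are the new data. They can be computed with $M^{O(1)}$ arithmetic operations and evaluations of $W$, each evaluation to $O(\log\frac1{1-\delta})$ digits, times a factor polynomial in that number of digits.*

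Each move of the spillover problem becomes a long *work* phase, whose riskiness signals the state of the working task. Between work phases, a task wanders through a *menu* of states that trade off passive output against uncollected payoff. The DM does best by leaving each idle task at the menu item that matches the current signal. A small adjustment to that item then charges her the desired spillover cost.

### 4.2 Computing with spillovers

A *cell game* has an alphabet $\Sigma$, an initial word $(b_1,\dots,b_s)\in\Sigma^s$, a horizon $H$, and tables
$$F_l:\Sigma^3\times\{0,1\}^2\to\Sigma\cup\{\text{reject}\},\qquad l=1,\dots,s.$$
In each round the player picks a bit $\chi$, and then a fair bit $\omega$ is drawn publicly. Every cell $b_l$ is replaced simultaneously by $F_l(b_{l-1},b_l,b_{l+1},\chi,\omega)$, where $F_1$ and $F_s$ ignore the missing neighbor. The player loses if any table returns reject.

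The game is *winnable* if some strategy never loses. It is *losing* if every strategy loses within $H$ rounds with probability at least $1/2$.

**Proposition 2.** *Given a cell game and $n\ge2s+5$, one can construct a spillover problem with $n$ tasks and a profile $z^0$, in time polynomial in $n$, $|\Sigma|$ and $\log H$, such that:*

- *$m=O(n|\Sigma|^3)$ and $1/(1-\beta)=O(s|\Sigma|^3H)$;*
- *$J^1(z^0)=\tau$, where $\tau\equiv(1-\beta)/4$;*
- *$J(z^0)=0$ if the game is winnable, and $J(z^0)=\tau$ if it is losing.*

The difficulty is that the DM cannot choose where a task goes, only when it moves. We store each symbol as a position on a cycle, and add a clock task that determines which cycle may advance.

## 5 Concluding remarks

Among generalized means with rational exponents, the two solved by EFF are the only ones that can be solved in polynomial time. More broadly, for large $n$, an efficiently computable separable aggregator either admits index policies or requires a running time whose exponent grows linearly in $n$. Which case applies depends on whether risk attitudes toward one output vary with the others.

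We have not determined the complexity of aggregators that are neither separable nor entangled. Theorem 3 shows that index policies can fail for them, but Theorem 1 does not apply. By Claim 2, the symmetric analytic examples are multilinear after a change of units, as in $\sum_{i<j}y_iy_j$. We have also made no attempt to optimize $c_0$ or $n_0$.

## Appendix

We use four published results.

**Fact A** (Denardo, Feinberg and Rothblum, 2013). Consider a finite bandit problem in which each arm has a nonnegative matrix of transition rates, with discounting included, whose powers tend to zero. Suppose that these matrices are substochastic, or that all rewards have the same sign. Then an index policy is optimal. It can be found by Gaussian elimination, with a number of arithmetic operations cubic in the number of states.

A *public-coin interactive proof* for a language is a machine, called the verifier, with read-only access to an input word. It receives bits from a prover and tosses fair coins, one at a time. The prover sees all past tosses. If the word is in the language, some prover makes the verifier accept with probability one. Otherwise, the verifier rejects with probability at least $1/2$ against every prover.

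**Fact B** (Goldwasser, Kalai and Rothblum, 2015). Every language in P has such a proof with a verifier that uses polynomial time and logarithmic work space.

**Fact C** (Shamir, 1992). Every language in PSPACE has such a proof with a polynomial-time verifier.

**Fact D** (Hartmanis and Stearns, 1965; Hennie and Stearns, 1966). For every integer $p\ge3$, some language is decidable in time $O(|w|^{p-1})$ but not in time $O(|w|^{p-2})$. Moreover, P $\ne$ EXPTIME.

**Proof of Lemma 1.** Separability gives $W_{ik}/W_i=W_{jk}/W_j$ for distinct $i,j,k$. Hence $\lambda\equiv W_{ik}/(W_iW_k)$ is the same function for all pairs $i\ne k$, and $\partial_k\log W_i=\lambda W_k$.

Given $j\ne k$, choose a third index $i$. Equality of the mixed derivatives of $\log W_i$ in $y_j$ and $y_k$ gives $(\partial_j\lambda)W_k=(\partial_k\lambda)W_j$. Thus $\nabla\lambda=\mu\nabla W$ for a continuous function $\mu$. For $i\ne j$,
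$$\partial_j(W_{ii}/W_i)=\partial_i(\lambda W_j)=(\mu+\lambda^2)W_iW_j .$$

If $W$ is not entangled, it follows that $\nabla\lambda=-\lambda^2\nabla W$ everywhere. By uniqueness of solutions to this equation along line segments, $\lambda$ is either identically zero or never zero. In the first case all cross derivatives of $W$ vanish, so $W$ is a sum. In the second, $1/\lambda=W-w_0$ for a constant $w_0$. All cross derivatives of $\log|W-w_0|$ then vanish, so $W$ is a product. ∎

**Proof of Proposition 1.** Note that $3\le n\le M$. Set
$$\sigma=\frac1{4M^3},\qquad\kappa=\frac1{M^3},\qquad K=5M^3,$$
so that $\gamma=\kappa\sigma^2$. Let $\ell$ be the largest power of $1/2$ with $\ell\le\gamma\alpha(1-\beta)/(120M^9)$, and set
$$\varepsilon=\ell^2,\qquad\delta=1-\varepsilon,\qquad q=\frac{\varepsilon\beta}{\delta(1-\beta)}.$$
Then $0<q<1$, and
$$\frac{\varepsilon}{\varepsilon+\delta q}=1-\beta,\qquad\frac{\delta q}{\varepsilon+\delta q}=\beta. \tag{2}$$

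*Step 1: Signals.* We assign to each state $a\in Z_i$ a number $t_a\in[0,1]$, with $t_o=0$. Let $\mu_a$ be the lottery that gives $\pm h$ with probability $t_a/2$ each and $0$ otherwise. For $j\ne i$, define
$$\theta_j(a)=E_{r\sim\mu_a}\,g_{ij}(r)=W_j(y^*)+t_a\zeta_{ij}\in[1/M,M].$$
Let $Z_{-j}$ be the union of the sets $Z_i$ with $i\ne j$. We require
$$|\theta_j(a)-\theta_j(b)|\ge\sigma\quad\text{for all } j\ge2 \text{ and all distinct } a,b\in Z_{-j}. \tag{3}$$

Start with $o$, and choose the other $t_a$ one at a time from the $M^2+1$ multiples of $1/M^2$ in $[0,1]$. Adjacent candidates give values of $\theta_j(a)$ that are at least $4\sigma$ apart. So for each $j$ and each previously treated $b$, at most one candidate has $|\theta_j(a)-\theta_j(b)|<2\sigma$. There are at most $M^2$ pairs $(j,b)$, so some candidate keeps all these distances at least $2\sigma$. Approximate arithmetic suffices to find one that keeps them at least $\sigma$.

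*Step 2: Tasks.* Task 1 keeps its single state $o$. For each $z\in Z_j$, task $j\ge2$ has *menu states* $(z,a)$ with $a\in Z_{-j}$, and *work states* $[z,r]$ with $r\in\{-h,0,h\}$. When attended to, it moves as follows.

- From $(z,a)$, with probability $1-\ell$ it moves to $(z,a')$, with $a'$ uniform on $Z_{-j}$. Otherwise it moves to $[z,r']$, with $r'\sim\mu_z$.
- From $[z,r]$, with probability $1-q$ it moves to $[z,r']$, with $r'\sim\mu_z$. Otherwise it moves to $(z',a')$, with $z'\sim Q_j(z,\cdot)$ and $a'$ uniform on $Z_{-j}$.

All draws are independent. The first coordinates of a profile $x$ form its *underlying profile* in the spillover problem.

Let $\Theta_j$ be the average of $\theta_j(a)^2$ over $a\in Z_{-j}$, and let $\pi_j(a)=\kappa(\theta_j(a)^2+\Theta_j)$. Attach three numbers to each state:

| State | $r$ | $\phi$ | $d$ |
|---|---|---|---|
| menu state $(z,a)$ of task $j$ | $\kappa(\theta_j(a)^2-\Theta_j)$ | $2\kappa\theta_j(a)-\gamma c(a,z)/\theta_j(a)$ | $K$ |
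| work state $[z,r]$ of task $j$ | $r$ | $-K$ | $\sum_{k\ne1,j}\pi_k(z)$ |
| $o$ | $0$ | $0$ | $\sum_{k\ne1}\pi_k(o)$ |

In every state, $|r|\le h\le1$ and $0\le d\le K$. In menu states, $|\phi|\le1$. After any transition, the new value of $r$ has conditional mean zero.

For $a,b\in Z_{-j}$, completing the square gives
$$\theta_j(b)\phi(z,a)-r(z,a)=\pi_j(b)-\kappa\big(\theta_j(b)-\theta_j(a)\big)^2-\gamma c(a,z)\frac{\theta_j(b)}{\theta_j(a)}.$$
If $a\ne b$, then (3) gives $\kappa(\theta_j(b)-\theta_j(a))^2\ge\gamma\ge\gamma c(b,z)$. Therefore
$$\theta_j(b)\phi(z,a)-r(z,a)\le\pi_j(b)-\gamma c(b,z),\quad\text{with equality if } a=b. \tag{4}$$

Define the outputs by
$$v_i(x_i)=y_i^*+\varepsilon\phi(x_i),\qquad u_i(x_i)=\hat y_i(r(x_i))+\varepsilon\,\frac{d(o)-d(x_i)}{g_{ii}(r(x_i))}.$$
This gives $u_1=v_1=y_1^*$. Round all other outputs to rationals, with error at most $\varepsilon^2$.

Before rounding, the output vector when $i$ is attended to is within $2MK\varepsilon=10M^4\varepsilon$ of $(\hat y_i(r(x_i)),y^*_{-i})$ in the $1$-norm. Since $10M^4\varepsilon+\varepsilon^2\le1/(2M)$, all outputs are at least $1/(2M)$ from the endpoints of $Y$.

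*Step 3: Accounting.* By Taylor's theorem,
$$U(x,i)=W(y^*)+r(x_i)+\varepsilon\Big[d(o)-d(x_i)+\sum_{j\ne i}g_{ij}(r(x_i))\phi(x_j)\Big]$$
up to an error of at most $\frac M2(10M^4\varepsilon)^2+M^2\varepsilon^2\le51M^9\varepsilon^2$.

Let $R_t=\sum_jr(x_{j,t})$, and let $r_t$ be the term belonging to the attended task. Since $E_tR_{t+1}=R_t-r_t$, every policy satisfies
$$R_0=E\sum_t\delta^t(R_t-\delta R_{t+1})=E\sum_t\delta^t\big[r_t+\varepsilon(R_t-r_t)\big].$$

Define
$$G(x,i)=\sum_{j\ne i}\big[g_{ij}(r(x_i))\phi(x_j)-r(x_j)\big]-d(x_i),$$
and note that $|G|\le2M^2K=10M^5$. Call $E\sum_t\varepsilon\delta^tG(x_t,i_t)$ the *score* of a policy. Put $b(x)=W(y^*)/\varepsilon+d(o)+\sum_jr(x_j)$. Combining the displays above, every policy started at $x$ satisfies
$$|\text{payoff}-b(x)-\text{score}|\le51M^9\varepsilon. \tag{5}$$

*Step 4: An upper bound on the score.* Let $z$ be the underlying profile of $x$. Primes will denote next period's profiles.

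If exactly one task $i$ is in a work state, let
$$\xi(x)=\sum_{j\ne1,i}\big[g_{ij}(r(x_i))-\theta_j(z_i)\big]\phi(x_j).$$
Otherwise let $\xi(x)=0$. Then $|\xi|\le M^2$. We claim that $B(x)=\varepsilon\xi(x)-\gamma J(z)$ satisfies
$$\varepsilon G(x,i)+\delta EB(x')\le B(x)\quad\text{for all } x \text{ and } i. \tag{6}$$

First, whenever $x_i$ is not a menu state,
$$\varepsilon C(z,i)+\delta EJ(z')\ge J(z). \tag{7}$$
For $i=1$, this follows from $J(z)\le C(z,1)$. For a work state, (2) shows that the left side equals
$$(\varepsilon+\delta q)\big[(1-\beta)C(z,i)+\beta (Q_iJ)(z)\big]+\delta(1-q)J(z),$$
where $Q_i$ acts on coordinate $i$. The bracket is at least $J(z)$ by the Bellman equation.

If $x_i$ is a menu state, then $z'=z$. Since $C$ and $J$ lie in $[0,M]$, we have $\delta EJ(z')\ge J(z)-\varepsilon M$ in all cases.

Call $(x,i)$ *regular* if $x_i$ is not a menu state and no other task is in a work state. For a regular pair, (4) gives
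$$G(x,i)\le\xi(x)-\gamma C(z,i), \tag{8}$$
with equality if $x_j=(z_j,z_i)$ for every $j\ne1,i$. For $i=1$ this uses $g_{1j}(0)=\theta_j(o)$. Moreover $E\xi(x')=0$, because either no task is working next period or $r$ is redrawn from $\mu_{z_i}$. So (7) and (8) give (6).

For an irregular pair, either $d(x_i)=K$, or $\phi(x_j)=-K$ for some $j\ne i$. In both cases $G(x,i)\le2M^2-K/M=-3M^2$. The left side of (6) is then at most
$$-3\varepsilon M^2+\varepsilon M^2-\gamma J(z)+\varepsilon M\le-\varepsilon M^2-\gamma J(z)\le B(x).$$

Iterating (6), every policy from every profile satisfies
$$\text{score}\le\varepsilon M^2-\gamma J(z). \tag{9}$$
For the policy that always attends to $i$, inequality (7) is needed only for that $i$. The same argument then gives (9) with $J^i$ in place of $J$.

*Step 5: A lower bound on the score.* A *rest profile* is one in which no task is in a work state. From a rest profile, let the DM play in rounds. In each round she picks a task $i$ that is optimal at $z$ in the spillover problem, and proceeds in two stages.

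- *Preparation.* For each $j\ne1,i$ in turn, she attends to $j$ until its state is $(z_j,z_i)$. If $j$ enters a work state first, the round *fails*, and she plays arbitrarily thereafter. If there is no failure and $i\ge2$, she then attends to $i$ until it enters a work state.
- *Work.* She attends to $i$ until it returns to a menu state, and then starts a new round. If $i=1$, she attends to it forever.

Let $S(x)$ be the score of this policy. Let $D\ge0$ be the least number such that $S(x)\ge-\gamma J(z)-D$ at all rest profiles.

Let $\Phi$ be the score from the start of the work stage, averaged over the first draw of $r$. During that stage, (8) holds with equality and $\xi$ has mean zero in each period. If $i\ge2$, let $x'$ be the rest profile at which the stage ends. It is independent of the length of the stage, so (2) gives
$$\Phi=-\gamma(1-\beta)C(z,i)+\beta ES(x')\ge-\gamma J(z)-\beta D.$$
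If $i=1$, then $\Phi=-\gamma J(z)$, and the same bound holds.

Let $T$ be the length of the preparation, stopped at a failure. Each period spent on a task $j\ne i$ ends the search on $j$ with probability at least $1/M$, and causes failure with probability $\ell$. Hence $ET\le M^2+1/\ell$, and the probability of failure is at most $M^2\ell$. So $\lambda\equiv E[\delta^T\mathbf 1_{\text{no failure}}]$ satisfies
$$1-\lambda\le\varepsilon ET+M^2\ell\le3M^2\ell.$$

Since $|G|$ and $|\Phi|$ are at most $10M^5$,
$$S(x)\ge\lambda\Phi-10M^5(1-\lambda)\ge\Phi-60M^7\ell.$$
Thus $D\le\beta D+60M^7\ell$. At every rest profile, therefore,
$$S(x)\ge-\gamma J(z)-\frac{60M^7\ell}{1-\beta}. \tag{10}$$

*Step 6: Conclusion.* Let $x^z$ be the profile with $x_j=(z_j,o)$ for all $j\ge2$. By (5), (9), (10) and the choice of $\ell$, the value $V(x^z)$ is within $\gamma\alpha$ of $b(x^z)-\gamma J(z)$. Attending to task 1 forever has score exactly $-\gamma J^1(z)$, by the equality case of (8). So $V^1(x^z)$ is within $\gamma\alpha$ of $b(x^z)-\gamma J^1(z)$. This proves (1).

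The transition probabilities are explicit rational expressions in the given data. The outputs are needed only to accuracy $\varepsilon^2$. Given the bounds on the derivatives of $W$, they can be found by using bisection for $\hat y_i$ and difference quotients for $g_{ij}$, with $O(\log(1/\varepsilon))$ digits. This gives the stated computational bound. ∎

**Proof of Proposition 2.** Say that a state $b$ *vetoes* a state $a$ of another task if $c(a,b)=1$. All costs not specified below are zero.

*Registers.* Let $k=4|\Sigma|^3$. A *register* is a task with a value in $\mathbb Z_k$ that is either closed or open. It moves deterministically:
$$(a,\text{closed})\to(a,\text{open})\to(a+1,\text{closed}).$$
The *coin* is a register with values in $\{0,1\}$, except that on closing it takes a fresh fair value.

For each ordered pair $(i,j)$ of registers, we fix a relation $\mathcal R_{ij}$ between their values. Unless specified below, it contains all pairs. The state $(b,\text{open})$ of $j$ vetoes the state $(a,\text{closed})$ of $i$ exactly when $(a,b)\notin\mathcal R_{ij}$.

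*The clock.* The clock is a deterministic task. It leaves a start state, to which it never returns, and then runs around a cycle. The start state vetoes all register states. Each state on the cycle has one of three types.

- $\mathrm{open}(j)$ vetoes all register states except the closed states of $j$, and it is vetoed by those states.
- $\mathrm{close}(j)$ vetoes all register states except the open states of $j$, and it is vetoed by those states.
- $\mathrm{offer}(j)$ vetoes the same states as $\mathrm{open}(j)$, but nothing vetoes it.

Every state on the cycle also vetoes $o$, and $c(o,\text{start})=\tau$.

Consider play on the cycle that incurs no cost. At $\mathrm{open}(j)$, the DM must open $j$ if it is closed, and then advance the clock. At $\mathrm{close}(j)$, she must close $j$ if it is open, and then advance the clock. At $\mathrm{offer}(j)$, she may open $j$ before advancing the clock. Each clock state therefore lasts at most two periods.

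*Instructions.* Write $\mathrm{tick}(j)$ for $\mathrm{open}(j),\mathrm{close}(j)$. Each of the following blocks of clock states begins and ends with all registers closed.

- $\mathrm{Choose}(i)$ consists of $k-1$ repetitions of $\mathrm{offer}(i),\mathrm{close}(i)$. It lets the DM give $i$ any value.
- $\mathrm{Test}(i,j)$ consists of $\mathrm{open}(j),\mathrm{open}(i),\mathrm{close}(i),\mathrm{close}(j)$, followed by $k-1$ ticks of $i$ and $k-1$ ticks of $j$. Only at its second step does a register open while another is open. So it can be completed without cost exactly when the two values satisfy $\mathcal R_{ij}$. It restores both values, except that the coin, if tested, is redrawn.
- $\mathrm{Draw}(i)$ consists of $\mathrm{tick}(\text{coin}),\mathrm{Choose}(i),\mathrm{Test}(i,\text{coin})$, where the tested relation is equality. It forces $i$ to hold a fresh fair bit.

*The program.* Besides the coin, use registers $B_1,\dots,B_s$, $D_1,\dots,D_s$, $A$ and $\Omega$. Regard $\Sigma$ and $\{0,1\}$ as subsets of $\mathbb Z_k$. Identify the values of $D_l$ with the tuples in $\Sigma^3\times\{0,1\}^2$. One cycle of the clock runs these instructions:

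1. $\mathrm{Choose}(A)$, and then $\mathrm{Draw}(\Omega)$.
2. For each $l$, $\mathrm{Choose}(D_l)$. Then run $\mathrm{Test}(D_l,j)$ for $j=B_{l-1},B_l,B_{l+1},A,\Omega$, omitting missing neighbors. Each test requires the corresponding entry of $D_l$ to equal the value of $j$.
3. For each $l$, $\mathrm{Choose}(B_l)$ and $\mathrm{Test}(B_l,D_l)$. This test requires that $F_l(D_l)\ne\text{reject}$ and $B_l=F_l(D_l)$.

No ordered pair is tested against two different relations. Counting task 1, the clock and the coin, there are $2s+5$ tasks. Any further tasks have one state, which is vetoed by every clock state.

In $z^0$, the clock is at its start state, all registers are closed, and $B_1,\dots,B_s$ hold the initial word. The cycle has length $L=O(sk)$. Set $\beta=1-1/(4LH)$.

A cycle completed without cost is exactly a round of the cell game without rejection. The bit in $A$ is fixed before the coin is tossed for $\Omega$. The other tosses are independent of those used in the game, so they serve at most to randomize the player's strategy.

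Clearly $J^1(z^0)=\tau$. If the game is winnable, the DM can avoid all costs, so $J(z^0)=0$.

Suppose that the game is losing and that her first move advances the clock. If she pays nothing in periods $0,\dots,2LH$, she completes $H$ rounds without rejection. This has probability at most $1/2$. Her cost is therefore at least
$$\tfrac12(1-\beta)\beta^{2LH}\ge\tfrac14(1-\beta)=\tau.$$
Any first move other than the clock or task 1 is vetoed, and so costs at least $1-\beta>\tau$. If task 1 is an optimal first move, it is optimal forever, at cost $\tau$. Hence $J(z^0)=\tau$. ∎

The next lemma turns a difference in values into a difference in the first action.

**Lemma 2.** *Let $W$ be an efficiently computable entangled aggregator of $n\ge2s+5$ outputs. From a cell game that is winnable or losing, one can construct an instance of $\mathrm{Schedule}(W)$ with the following properties.*

- *If the game is losing, task 1 is the only valid output.*
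- *If the game is winnable, task 1 is not a valid output.*
- *$1/(1-\delta)$ and $1/\eta$ are bounded by a fixed polynomial in $\Lambda n|\Sigma|H$.*

*The construction uses $(\Lambda n|\Sigma|\log 2H)^{O(1)}$ arithmetic operations and evaluations of $W$, on numbers with $O(\log(\Lambda n|\Sigma|H))$ digits.*

**Proof of Lemma 2.** Apply Proposition 2, and then Proposition 1 with $\alpha=\tau/(8M^3)$. Write $x=x^{z^0}$ and $e=\gamma\tau/(2M^2)$.

Give each task $j\ge2$ a new initial state that is never re-entered. It has the same passive output and transitions as $x_j$, but its active output is lower by $e$. This output lies in $Y$, because $e\le1/(2M)$. Call the new initial profile $\tilde x$ and the new value function $\tilde V$.

The change lowers the payoff in the first period of attention to each $j\ge2$ by an amount between $e/M$ and $Me$. It changes nothing else. Since $e/M=4\gamma\alpha$ and $M^2e=\gamma\tau/2$,
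$$\tilde V(\tilde x,j)\le V(x)-4\gamma\alpha\quad(j\ge2),\qquad \tilde V(\tilde x)\ge\max\{V^1(x),\,V(x)-\gamma\tau/2\}.$$

If the game is losing, (1) gives $V(x)\le V^1(x)+2\gamma\alpha$. Hence $\tilde V(\tilde x,j)\le\tilde V(\tilde x)-2\gamma\alpha$ for all $j\ge2$.

If it is winnable, (1) gives $V(x)\ge V^1(x)+\gamma\tau-2\gamma\alpha$. Hence $\tilde V(\tilde x)-V^1(x)\ge\gamma\tau/2-2\gamma\alpha\ge2\gamma\alpha$. Task 1 leaves the profile unchanged, so
$$\tilde V(\tilde x)-\tilde V(\tilde x,1)=(1-\delta)\big(\tilde V(\tilde x)-V^1(x)\big)\ge2(1-\delta)\gamma\alpha .$$

Set $\eta=(1-\delta)\gamma\alpha$. The size bounds follow from the two propositions. ∎

**Proofs of Theorems 1 and 2.** We first encode a long computation in a small cell game.

Consider the language of words $\langle\mathsf M\rangle\#w\#1^T$ such that the machine $\mathsf M$ accepts $w$ within $T$ steps. It belongs to P. Fix, once and for all, a verifier for it as in Fact B.

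Given $\mathsf M$, $w$ and an integer $p\ge1$, let $\nu$ be the length of the prefix $\langle\mathsf M\rangle\#w\#$, and let $T=\nu^p$. We can simulate the verifier without writing down its input. While the input head is in the prefix, its position is kept in the finite control. While it is in the block of ones, two binary counters hold its distances from the ends of that block. The result is a one-tape machine with a fixed alphabet, $O(\nu)$ control states and $O(p\log\nu)$ tape squares. It halts within $\nu^{O(p)}$ steps.

Let this machine receive a prover bit and then a coin toss at every step, ignoring those it does not need. After accepting, let it stay put forever.

Cut the tape into blocks of $\lceil\log_2\nu\rceil$ squares. A cell records the contents of one block. If the head is in that block, the cell also records the head's position and the control state. The next value of a cell depends only on that cell, its two neighbors and the two bits. A table returns reject when the machine rejects. We obtain a cell game with
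$$s\le c_1p,\qquad|\Sigma|\le\nu^{c_1},\qquad H\le\nu^{c_1p}, \tag{11}$$
for an absolute integer constant $c_1$. It is computable in time polynomial in $\nu$ and $p$. It is winnable if $\mathsf M$ accepts $w$ within $\nu^p$ steps, and losing otherwise.

*Theorem 1.* Fix $n$ and $W$. Then $y^*$, $h$ and $\Lambda$ are constants. Let $p=\lfloor(n-5)/(2c_1)\rfloor$, with $n$ large enough that $p\ge3$. Take the language in Fact D, and a machine $\mathsf M$ that decides it in time $O(|w|^{p-1})$. On all but finitely many words, $\mathsf M$ halts within $\nu^p$ steps.

By (11) and Lemma 2, membership of such a word is determined by any valid answer to one instance of $\mathrm{Schedule}(W)$. The numbers in the construction have $O(\log\nu)$ digits, so each evaluation of $W$ takes time polynomial in $\log\nu$. The instance is therefore built in time $O(\nu^{c_2})$ and has length $O(\nu^{c_2})$. Here $c_2$ is absolute, and only the implied multiplicative constants depend on $n$ and $W$.

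Let $c_0=1/(4c_1c_2)$. An algorithm with running time $O(N^{c_0n})$ would decide the language in time
$$O\big(|w|^{c_2}+|w|^{n/(4c_1)}\big).$$
Both exponents are at most $p-2$ once $n$ exceeds an absolute constant. This contradicts Fact D.

*Theorem 2.* Let $\rho\notin\{0,1\}$ and $y^*=(1,\dots,1)$. We first check that $\Lambda$ can be taken polynomial in $n$.

We have $W^\rho_j=(W^\rho/y_j)^{1-\rho}/n$. This lies between $1/(an)$ and $a/n$ for any integer $a\ge4^{|1-\rho|}$. The second derivatives are bounded uniformly in $n$. With $h=1/(4an)$, we get $|\hat y_i(\pm h)-1|\le1/4$. By the Example, for some $|r|\le h$,
$$\zeta_{ij}=\frac{h^2}{2n}\,\rho(\rho-1)(1+r)^{-\rho-1}.$$
Hence $\Lambda=O(n^3)$, with a constant that depends only on $\rho$. Also, $W^\rho$ can be evaluated in time polynomial in $n$ and the number of digits. Since $g_{ij}''(0)\ne0$, it is entangled, and part 2 follows from Theorem 1.

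For part 1, take any language in EXPTIME. It is decided by some machine within $2^{\nu^d}$ steps, for a constant $d$. Apply (11) with $p=\nu^d$, and then Lemma 2 with $n=2c_1p+5$. This is a polynomial-time reduction, so the problem is EXPTIME-hard. Fact D excludes a polynomial-time algorithm. The exponential upper bound follows from the linear program in Section 3.

For part 3, take any language in PSPACE and its verifier from Fact C. Write the input on the work tape, and use one cell for each tape square. This gives a cell game with a fixed alphabet and with $s$ and $H$ polynomial in $|w|$. Lemma 2 with $n=2s+5$ is then a polynomial-time reduction in which $1/(1-\delta)$ and $1/\eta$ are polynomially bounded. We may add unused cells so that $s\ge H$, which makes these bounds a fixed polynomial in $N$.

Finally, let $\rho\in\{0,1\}$. If $\rho=0$, first approximate the factors $u_i^{1/n}$ and $v_i^{1/n}$ by positive rationals, so that no payoff changes by more than $\eta(1-\delta)/2$. In both cases, the first part of the next proof reduces the problem to Fact A with rational data. Gaussian elimination on rational data takes polynomial time. ∎

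**Proof of Theorem 3.** *Sufficiency* is known. If $W$ is a sum, EFF's Theorem 1 and Proposition 1 give an optimal index policy, which is that of a classic bandit problem.

If $W$ is a product, drop $w_0$ and divide the Bellman equation by $\prod_j\psi_j(v_j(x_j))$. The result is the Bellman equation of a bandit problem with rewards and transition rates
$$\pm\frac{\psi_i(u_i(x_i))}{\psi_i(v_i(x_i))}\qquad\text{and}\qquad\delta P_i(x_i,x_i')\frac{\psi_i(v_i(x_i'))}{\psi_i(v_i(x_i))}.$$
All rewards have the same sign. Each rate matrix is similar to $\delta P_i$, so its powers tend to zero. Fact A applies.

For *necessity*, suppose that $W$ is neither a sum nor a product. By Lemma 1, it is nonseparable or entangled.

*Case 1: $W$ is not separable.* After relabeling, $W_1/W_2$ takes different values at two interior points $y,y'$ that differ only in coordinate 3. Choose $\chi$ strictly between these values.

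Let all states be absorbing. Task 3 has two states, with $u_3=v_3=y_3$ in one and $u_3=v_3=y_3'$ in the other. Every other task $j$ has one state, with $v_j=y_j$. Set $u_1=y_1+e$, $u_2=y_2+\chi e$, and $u_j=y_j$ for $j\ge4$.

Relative to attending to task 3, attending to task 1 gains $eW_1+o(e)$, and attending to task 2 gains $\chi eW_2+o(e)$. For small $e>0$, task 1 is uniquely optimal in one state of task 3, and task 2 is uniquely optimal in the other. No index policy makes both choices.

*Case 2: $W$ is entangled.* Consider the spillover problem in which tasks 2 and 3 each hold a bit that flips when attended to. All other tasks have one state. Task 2 costs 1 if the two bits differ, and 0 otherwise. Task 3 costs 1 if they agree, and 0 otherwise. Every other task always costs 1. Then $J\equiv0$, while $J^i\ge\beta/(1+\beta)\ge1/3$ for all $i$.

Apply the construction in Proposition 1 with $\alpha=1/10$. From any profile, the DM can reach a rest profile by attending to the working tasks. This takes a time $T$ with $ET\le n/q$, so $E(1-\delta^T)\le2M(1-\beta)$. She can then follow the policy of Step 5. Using $|G|\le10M^5$, (5), (10), and the version of (9) for $J^i$, we obtain
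$$V(x)-V^i(x)\ge\frac\gamma3-2\gamma\alpha-20M^6(1-\beta)\qquad\text{for all } x \text{ and } i.$$
Neither $M$ nor $\gamma$ depends on $\beta$. For $\beta$ close to one, the right side is therefore positive. Attending to a single task forever is then suboptimal from every profile.

Now take any index policy, and start it at a profile in which each task is in a state of lowest index for that task. The policy chooses some task $i$. The index of $i$ can never fall below its starting value, and the other indices do not move. So the policy attends to $i$ forever, and it is not optimal. ∎
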